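# A Short Proof of the Estimation Error Bound for Partial Label Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Label Learning with Augmented Classes (PLLAC) trains a classifier from candidate label sets when the test data contain unseen classes. Hu, Shu, Li, Xiang and He gave an unbiased risk estimator for this task, together with an estimation error bound. Bounds of this kind are usually proved by symmetrization followed by vector contraction. We replace both steps with one five-line inequality, and the only concentration or learning-theoretic result we import is McDiarmid's inequality. The resulting complexity terms are smaller than those of Hu et al. The confidence terms need a correction: an example with two classifiers shows that the printed coefficients are false for very small failure probabilities. The same example shows that the coefficients we prove are the smallest possible.

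## 1 INTRODUCTION

Weakly supervised learning trains models on annotations that are cheaper than exact labels. In Partial Label Learning (PLL) [2], each instance comes with several candidate labels, one of which is correct. In PLLAC [6], the test distribution also contains classes absent from the labeled data, and the learner receives an unlabeled sample from that distribution.

The main theorem of Hu et al. [6, Theorem 1] concerns the minimizer $\widehat f_{\rm un}$ of an unbiased risk estimator built from $n$ partially labeled and $m$ unlabeled instances. In the notation of Section 3, put

$$
a=\rho(k+1)C_{\mathcal F},\qquad b=C_{\mathcal L}\sqrt{\tfrac12\log\tfrac2\delta}.
$$

We call multiples of $a$ *complexity terms* and multiples of $b$ *confidence terms*. The theorem is printed as the claim that, with probability at least $1-\delta$,

$$
R(\widehat f_{\rm un})-R(f^*)\le(4\sqrt2\,a+b)\left(\frac{3\theta}{2\sqrt n}+\frac1{\sqrt m}\right).\tag{1}
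$$

Its proof first introduces a ghost sample in order to attach random signs to the losses. It then invokes a contraction theorem to move the signs from the losses to the classifier outputs. We observe that the intermediate stage is unnecessary, because a centered loss can be exchanged directly for a signed sum of outputs. This leads to three contributions.

- (**Method**) We prove a replacement inequality that is about as long as the induction step of the contraction theorem alone, and that does the work of symmetrization as well.
- (**Theory**) We deduce the estimation error bound in the full setting of [6], with the same dependence on every parameter and smaller complexity terms.
- (**Sharpness**) We show that (1) does not hold for every $\delta$, so it cannot be proved verbatim. Our theorem replaces its two confidence coefficients with the optimal ones, and it implies (1) itself on an explicit range of parameters.

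Section 2 reviews earlier proofs, Section 3 states the bound, and Section 4 examines its constants. The proofs follow the conclusion, in two appendices.

## 2 RELATED WORK

### 2.1 Partial Label Learning

Feng et al. [5] derived the risk-consistent (RC) loss, which weights the candidate labels by their posterior probabilities, and bounded its estimation error through Rademacher complexity. Their loss carries a factor $1/2$. Hu et al. [6] omit this factor in their main text and retain it in their appendix. We treat both versions.

### 2.2 Learning with Augmented Classes

Da et al. [3] used unlabeled data to recognize augmented classes. Zhang et al. [15] introduced the class shift condition and an unbiased estimator for one-versus-rest losses. Shu et al. [12] allowed general losses, and their Theorem 2 is the direct predecessor of (1). These works assume exact labels for the known classes.

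### 2.3 Symmetrization and Contraction

The proof in [6] combines two-sided concentration, symmetrization, a comparison between the weighted and unweighted loss classes, and Maurer's vector contraction inequality [8]. The factor $\sqrt2$ in that inequality comes from Szarek's sharp Khintchine inequality [14]. Some of this can be trimmed by known means. In particular, the deviation of the fixed classifier $f^*$ has mean zero and needs no uniform bound [11, Chapter 26; 13], a fact that we also use. The shortest earlier route we know still needs symmetrization and contraction as two separate arguments, as in the recent expositions [7, 13].

The work closest to ours is Maurer's Lemma 7 in [8], which extends an argument of Meir and Zhang [10]. From it we borrow the supremum over pairs, the removal of the absolute value, and the replacement of one summand at a time. The fourth-moment proof of Khintchine's inequality is classical and also appears in [8].

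Our addition is the first two lines of display (6). They show that the pairing argument applies to a centered summand carrying no random sign, so that no symmetrization has to precede it. We have not seen this shortcut elsewhere.

## 3 THE PROPOSED ANALYSIS

We recall the setting and the estimator of [6], and then state the bound.

### 3.1 Problem Formulation

The labels are $\mathcal Y'=\{1,\dots,k,\mathrm{ac}\}$, where $\mathrm{ac}$ stands for all augmented classes. The learner sees an i.i.d. sample $(x_i,S_i)_{i=1}^n$ from $P_{\rm PL}$, with candidate sets $S_i\subset\{1,\dots,k\}$, and an i.i.d. unlabeled sample $(x'_j)_{j=1}^m$ from $P_{\rm te}$. The feature distributions satisfy the class shift condition

$$
P_{\rm te}=\theta P_{\rm PL}+(1-\theta)P_{\rm ac},\qquad\theta\in[0,1].\tag{2}
$$

Each classifier $f\in\mathcal F$ maps an instance to a probability vector in $\mathbb R^{k+1}$. Given a nonnegative loss $\mathcal L$, the partial label loss is

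$$
\ell_{\rm PLL}(f(x),S)=w\sum_{y=1}^kp_y(x,S)\,\mathcal L(f(x),y).
$$

Here $w=1$ in the main text of [6] and $w=1/2$ in its appendix. The weights $p_y$ are the posterior probabilities normalized over $S$. We use only that they are fixed nonnegative functions summing to one. As in the analysis of [6], neither these weights nor $\theta$ is estimated from the samples. Suprema are assumed measurable, as usual.

### 3.2 Unbiased Risk Estimator

The risk and its estimator are

$$
R(f)=\theta\,\mathbb E_{P_{\rm PL}}\ell_{\rm PLL}(f(x),S)+(1-\theta)\,\mathbb E_{P_{\rm ac}}\mathcal L(f(x),\mathrm{ac}),
$$

$$
\widehat R_{\rm un}(f)=\frac\theta n\sum_{i=1}^n\big[\ell_{\rm PLL}(f(x_i),S_i)-\mathcal L(f(x_i),\mathrm{ac})\big]+\frac1m\sum_{j=1}^m\mathcal L(f(x'_j),\mathrm{ac}).
$$

Integrating $\mathcal L(f(x),\mathrm{ac})$ against (2) shows that $\mathbb E\widehat R_{\rm un}(f)=R(f)$. Let $\widehat f_{\rm un}$ and $f^*$ minimize $\widehat R_{\rm un}$ and $R$ over $\mathcal F$, respectively.

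### 3.3 Theoretical Analysis

**Definition 1** (Rademacher complexity [1]). *For a class $\mathcal H$ of real functions, i.i.d. points $x_1,\dots,x_N$ and independent uniform signs $\sigma_1,\dots,\sigma_N$, set*

$$
\mathfrak R_N(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_ih(x_i).
$$

Let $\mathcal F_y=\{f_y:f\in\mathcal F\}$. As in the proof in [6], $C_{\mathcal F}$ is a constant such that

$$
\mathfrak R_N(\mathcal F_y)\le C_{\mathcal F}/\sqrt N\qquad(y\in\mathcal Y')\tag{3}
$$

for $N=n$ under $P_{\rm PL}$ and for $N=m$ under $P_{\rm te}$.

**Theorem 1.** *Suppose that (3) holds. Suppose also that, for each $y\in\mathcal Y'$, the loss $\mathcal L(f(x),y)$ is at most $C_{\mathcal L}$ and is $\rho$-Lipschitz in $f(x)$ for the Euclidean norm. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R(\widehat f_{\rm un})-R(f^*)\le\left(2\sqrt3\,\rho(k+1)C_{\mathcal F}+2C_{\mathcal L}\sqrt{\tfrac12\log\tfrac2\delta}\right)\left(\frac{(1+w)\theta}{\sqrt n}+\frac1{\sqrt m}\right).\tag{4}
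$$

Appendix A contains the proof. In particular, the excess risk is $O_p(n^{-1/2}+m^{-1/2})$, which is the consistency conclusion of [6].

## 4 SHARPNESS OF THE BOUND

### 4.1 Comparison with the Printed Bound

For $w=1/2$, inequality (4) is (1) with $4\sqrt2\,a$ lowered to $2\sqrt3\,a$ and $b$ corrected to $2b$. Table 1 gives the full comparison.

**Table 1.** Coefficients of the four terms. Rows marked † have $\log(4/\delta)$ in place of $\log(2/\delta)$.

| Bound | $\theta a/\sqrt n$ | $a/\sqrt m$ | $\theta b/\sqrt n$ | $b/\sqrt m$ |
|---|---|---|---|---|
| Printed inequality (1) | $6\sqrt2$ | $4\sqrt2$ | $3/2$ | $1$ |
| Lemmas 2–4 of [6] combined, with $\theta$ restored † | $8\sqrt2$ | $4\sqrt2$ | $6$ | $2$ |
| Shu et al. [12], exact labels † | $8\sqrt2$ | $4\sqrt2$ | $4$ | $2$ |
| Theorem 1, $w=1/2$ | $3\sqrt3$ | $2\sqrt3$ | $3$ | $2$ |
| Theorem 1, $w=1$ | $4\sqrt3$ | $2\sqrt3$ | $4$ | $2$ |

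Comparing the coefficients of $\theta/\sqrt n$ and of $1/\sqrt m$ shows that Theorem 1 implies (1) exactly as printed whenever $b\le2a$ (for $w=1/2$) or $b\le3a/5$ (for $w=1$).

### 4.2 Optimality of the Confidence Terms

Some restriction of this kind is necessary. No constant factor in the complexity terms can compensate for smaller confidence coefficients than those in (4).

**Theorem 2.** *Fix $k\ge2$, $\theta\in(0,1)$ and $w\in\{1/2,1\}$. Let $K,\alpha,\beta$ be constants such that, under the hypotheses of Theorem 1 and for all $n,m,\delta$,*

$$
R(\widehat f_{\rm un})-R(f^*)\le(Ka+\alpha b)\frac\theta{\sqrt n}+(Ka+\beta b)\frac1{\sqrt m}\tag{5}
$$

*with probability at least $1-\delta$. Then $\alpha\ge2(1+w)$ and $\beta\ge2$.*

Theorem 1 attains both values. Inequality (1) would give $\alpha=3/2$ and $\beta=1$, so it is false in general under either normalization. Theorem 2 is proved in Appendix B and is not used in the proof of Theorem 1.

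## 5 CONCLUSION

The estimation error bound for PLLAC follows from one replacement inequality and one use of McDiarmid's inequality per sample. The proof needs no ghost sample, no Rademacher complexity of a loss class, no contraction theorem and no sharp Khintchine constant. It applies unchanged to any partial label loss that is $w\rho$-Lipschitz with values in $[0,wC_{\mathcal L}]$. Confidence weights learned from the training data remain outside its scope.

## A PROOF OF THEOREM 1

Both samples fit the following description. An observation $z$ has feature $x$. The functions $g_f(z)$, $f\in\mathcal F$, take values in a common interval of length $B$ and satisfy

$$
|g_f(z)-g_h(z)|\le L\|f(x)-h(x)\|_2.
$$

Let $\sigma$ be uniform on $\{-1,1\}^{k+1}$ and independent of $z$, and put $T(f)=\sqrt3\,L\langle\sigma,f(x)\rangle$.

**Lemma 1** (Replacement). *For every bounded function $A:\mathcal F\to\mathbb R$,*

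$$
\mathbb E\sup_f\,[A(f)+\mathbb Eg_f-g_f(z)]\le\mathbb E\sup_f\,[A(f)+2T(f)].
$$

*Proof.* For a unit vector $v$, the variable $\xi=\langle\sigma,v\rangle$ has $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3-2\sum_yv_y^4\le3$. Hölder's inequality $\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}$ gives $\sqrt3\,\mathbb E|\xi|\ge1$. Hence

$$
g_f(z)-g_h(z)\le\mathbb E_\sigma|T(f)-T(h)|.
$$

Now split $A$ into two halves $H=A/2$:

$$
\begin{aligned}
\mathbb E\sup_f\,[A(f)+\mathbb Eg_f-g_f(z)]
&\le\sup_f\,[H(f)+\mathbb Eg_f]+\mathbb E\sup_h\,[H(h)-g_h(z)]\\
&\le\mathbb E\sup_{f,h}\,[H(f)+H(h)+g_f(z)-g_h(z)]\\
&\le\mathbb E\sup_{f,h}\,[H(f)+H(h)+|T(f)-T(h)|]\\
&=\mathbb E\sup_f\,[H(f)+T(f)]+\mathbb E\sup_h\,[H(h)-T(h)]\\
&=\mathbb E\sup_f\,[A(f)+2T(f)].
\end{aligned}\tag{6}
$$

The second and third lines use $\sup\mathbb E\le\mathbb E\sup$. In the fourth, the absolute value can be dropped because $f$ and $h$ may be exchanged. The last holds because the processes $T$ and $-T$ have the same law. ∎

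**Lemma 2.** *Let $z_1,\dots,z_N$ be independent copies of $z$ whose features satisfy (3), and put $\Delta(f)=\mathbb Eg_f-\frac1N\sum_ig_f(z_i)$. With probability at least $1-\delta/2$,*

$$
Z:=\sup_f\Delta(f)-\Delta(f^*)\le\frac1{\sqrt N}\left(2\sqrt3\,L(k+1)C_{\mathcal F}+2B\sqrt{\tfrac12\log\tfrac2\delta}\right).
$$

*Proof.* Give each $z_i$ its own independent sign vector $\sigma_i$, and define $T_i$ accordingly. For $j=1,\dots,N$ in turn, condition on the pairs $(z_i,\sigma_i)$ with $i\ne j$ and apply Lemma 1 to

$$
A(f)=\sum_{i<j}2T_i(f)+\sum_{i>j}\big(\mathbb Eg_f-g_f(z_i)\big).
$$

Step $j$ replaces the $j$-th summand of $N\Delta(f)$ by $2T_j(f)$. Since $\mathbb E\Delta(f^*)=0$, the $N$ steps give

$$
\mathbb EZ\le\frac{2\sqrt3L}N\,\mathbb E\sup_f\sum_{y\in\mathcal Y'}\sum_{i=1}^N\sigma_{iy}f_y(x_i)
\le2\sqrt3L\sum_{y\in\mathcal Y'}\mathfrak R_N(\mathcal F_y)
\le\frac{2\sqrt3L(k+1)C_{\mathcal F}}{\sqrt N}.
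$$

McDiarmid's inequality [9] states that if a function of $N$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by more than $s>0$ with probability at most $\exp(-2s^2/(Nc^2))$. Changing one $z_i$ moves every $\Delta(f)$ by at most $B/N$, and so moves $Z$ by at most $c=2B/N$. Take $s=2B\sqrt{\log(2/\delta)/(2N)}$. ∎

*Proof of Theorem 1.* For the partially labeled sample, take

$$
g_f(x,S)=\theta\,[\ell_{\rm PLL}(f(x),S)-\mathcal L(f(x),\mathrm{ac})].
$$

Since $\ell_{\rm PLL}$ is $w$ times a convex combination of losses, we may use $L=(1+w)\theta\rho$ and $B=(1+w)\theta C_{\mathcal L}$. For the unlabeled sample, take $g_f(x)=\mathcal L(f(x),\mathrm{ac})$, with $L=\rho$ and $B=C_{\mathcal L}$.

Unbiasedness gives $R-\widehat R_{\rm un}=\Delta_{\rm PL}+\Delta_{\rm U}$, where the subscripts name the sample. Since $\widehat R_{\rm un}(\widehat f_{\rm un})\le\widehat R_{\rm un}(f^*)$,

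$$
R(\widehat f_{\rm un})-R(f^*)\le(R-\widehat R_{\rm un})(\widehat f_{\rm un})-(R-\widehat R_{\rm un})(f^*)\le Z_{\rm PL}+Z_{\rm U}.
$$

The two bounds from Lemma 2 hold together with probability at least $1-\delta$, and their sum is the right side of (4). ∎

*Remark.* The proof also covers unbounded scores $f(x)$. Use $f(x)-f^*(x)$ in the definition of $T$, which changes none of the sign averages. Then $\sup_f|T(f)|$ is integrable, because $\mathbb E\sup_{f,h}|f_y(x)-h_y(x)|=2\mathfrak R_1(\mathcal F_y)\le2N\mathfrak R_N(\mathcal F_y)<\infty$.

## B PROOF OF THEOREM 2

We adapt the slightly biased coin that is standard in lower bounds for classification; see, for example, [4].

**The classifiers.** Fix $0<\eta<1/(k+1)$ and let the feature space be $\{-1,1\}$. Let $\mathcal F=\{f^+,f^-\}$. The vector $f^\pm(x)$ gives probability $1-k\eta$ to $\mathrm{ac}$ if $x=\pm1$, and to class $1$ otherwise. Every other label receives probability $\eta$.

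Take $\mathcal L(u,y)=-\log\max(u_y,\eta)$, which on these outputs is the ordinary cross-entropy. The hypotheses of Theorem 1 hold with $\rho=1/\eta$, $C_{\mathcal L}=\log(1/\eta)$ and $C_{\mathcal F}=1/2$. Indeed, under any distribution,

$$
\mathfrak R_N(\mathcal F_y)=\frac1{2N}\,\mathbb E\Big|\sum_i\sigma_i\big(f^+_y(x_i)-f^-_y(x_i)\big)\Big|\le\frac1{2\sqrt N}.
$$

With $D=\log((1-k\eta)/\eta)>0$, we have

$$
\mathcal L(f^-(x),\mathrm{ac})-\mathcal L(f^+(x),\mathrm{ac})=Dx,\qquad
\mathcal L(f^-(x),1)-\mathcal L(f^+(x),1)=-Dx.
$$

**The distributions.** Fix $t>0$ and set $v=\sqrt{(1+w)^2\theta^2/n+1/m}$. Under $P_{\rm PL}$, let $x$ be uniform and let the true label be $1$. Thus $p_1=1$, however the candidate sets are generated. Under $P_{\rm ac}$, let $x$ have mean $tv/(1-\theta)$, which is possible for large $n$ and $m$. Then $x$ has mean $tv$ under $P_{\rm te}$.

Draw the two samples independently, and write $\bar x$ and $\bar x'$ for their feature means. Then

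$$
\widehat R_{\rm un}(f^-)-\widehat R_{\rm un}(f^+)=DW,\qquad W=\bar x'-(1+w)\theta\bar x.
$$

Taking expectations gives $R(f^-)-R(f^+)=Dtv>0$. So $f^*=f^+$, and on the event $W<0$ the excess risk equals $Dtv$.

**The limit.** The variable $(W-tv)/v$ is a sum of independent centered terms, each bounded by $2/\sqrt{\min(n,m)}$, and its variance is $1-t^2/m$. By the Lindeberg central limit theorem, $\Pr(W<0)\to\Phi(-t)$ as $n,m\to\infty$, where $\Phi$ is the standard normal distribution function.

Choose $\delta=\Phi(-t)/2$. For all large $n$ and $m$, the event $W<0$ has probability greater than $\delta$, so (5) forces

$$
Dtv\le(Ka+\alpha b)\frac\theta{\sqrt n}+(Ka+\beta b)\frac1{\sqrt m}.
$$

Here $a$ and $b$ do not depend on $n$ or $m$. Rescaling and passing to the limit, first along $m=n^2$ and then along $n=m^2$, gives

$$
(1+w)Dt\le Ka+\alpha b,\qquad Dt\le Ka+\beta b.
$$

Now let $t\to\infty$. The number $a$ stays fixed, while $\log(2/\delta)\sim t^2/2$ gives $b/t\to C_{\mathcal L}/2$. Therefore $\alpha\ge2(1+w)D/C_{\mathcal L}$ and $\beta\ge2D/C_{\mathcal L}$. Finally, $D/C_{\mathcal L}\to1$ as $\eta\to0$. ∎

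For a numerical counterexample to (1), take $k=2$, $\eta=1/10$, $t=100$, $n=m^2$ and $\delta=2e^{-5010}<\Phi(-100)$. For large $m$, the right side of (1) is below $201/\sqrt m$, while the excess risk exceeds $207/\sqrt m$ with probability greater than $\delta$.
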